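# Limits of Reduction Constraint Selection in Sparse Bilinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplying a linear equation by a variable gives a reduction constraint, which can replace a bilinear term but may create new ones. Liberti asked for the selection of reduction constraints that leaves the fewest terms, and left its complexity open. We show that deciding whether any selection saves a term is NP-complete. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(n^2/\log^2 n)}$ for $n$ variables, whereas exhaustive search takes time $2^{O(n^2)}$. We also determine how much an optimal selection can miss. If the terms have rank $r$ modulo the equations, linear combinations of reduction constraints leave only $r$ terms. An optimal selection can leave $\Theta(n^2)$ terms when $r=1$. If the equations may be combined freely before they are multiplied, the worst case is $\Theta(\min\{r^2,(rn)^{2/3}\})$.

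**Keywords:** bilinear, reduction constraint, RLT, sparse problem, reformulation, lower bound.

## 1 Introduction

We consider nonconvex programs whose bilinear terms have been isolated as follows:

$$\left.\begin{array}{rl}\min_{x,w} & f(x,w)\\ & Ax=b\\ & w_{ij}=x_ix_j\quad \forall\, x_ix_j\in U_0\\ & (x,w)\in X\end{array}\right\}\tag{1}$$

Here $A=(a_{ij})$ is a rational $m\times n$ matrix of rank $m$, and $U_0$ is a set of *terms*, that is, monomials $x_ix_j$ with $i=j$ allowed. The function $f$ and the set $X$ are arbitrary. We call $(A,U_0)$ an *instance*.

Multiplying the $i$-th equation by $x_k$ and linearizing gives the *reduction constraint* $\sum_j a_{ij}w_{jk}=b_ix_k$. The operation comes from the Reformulation-Linearization Technique (RLT) [SA92]. Liberti [Lib02] showed that a system of reduction constraints whose $w$-part has rank $t$ replaces $t$ of the bilinear constraints. When $U_0$ is sparse, however, the system may introduce more terms than it replaces.

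Section 11.2 of [Lib02] therefore poses the *selection problem*, numbered (30) there: choose reduction constraints so that the number of remaining terms is minimal and smaller than $|U_0|$. That paper suggests settling for a feasible solution as a simplification. It also lists as open whether an optimal procedure must have exponential complexity.

Liberti and Pantelides [LP06] later gave an efficient graph-theoretical algorithm for creating reduction constraints in sparse problems. The method has been extended to polynomial programs [SDL12, CHL+12], and the choice of RLT products remains a practical concern in solvers [BGA22]. Related minimization problems arise for compact linearizations of binary programs [Lib07, Mal18] and for recursive McCormick linearizations, where minimizing the size is NP-hard [RCBN22]. Those problems count constraints or variables, and no rank enters their objectives. We know of no earlier complexity bound for the selection problem, nor of a worst-case analysis of its optimal value.

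In this paper we obtain both. Let $\tau^*$ be the least number of terms left by a selection. Let $\sigma^*\le\tau^*$ be the same number when any linear combination of the equations may be multiplied by any variable. This covers Gaussian elimination on $A$, even if it is performed separately for each multiplier. Finally, let $r^*$ be the rank of $U_0$ as a family of functions on $\ker A$. An exact reformulation with $r^*$ terms is easily obtained by adding together reduction constraints with different multipliers (section 2).

In section 3 we show that $\tau^*$ can have order $n^2$ while $r^*=1$. We then prove

$$\sigma^*\le 4\min\{(r^*)^2,\ (r^*n)^{2/3}\},$$

and construct instances attaining this bound up to a constant factor over the whole range of ranks. In particular, the worst ratio $\sigma^*/r^*$ is $\Theta(\sqrt n)$.

In sections 4 and 5 we show that, for some constant $\gamma>0$, it is NP-hard to distinguish $\sigma^*=|U_0|$ from $\tau^*\le(1-\gamma)|U_0|$. Under the Exponential Time Hypothesis (ETH), feasibility of the selection problem cannot be decided in time $2^{o(n^2/\log^2n)}$. Both results hold for equations with at most three variables and coefficients $\pm1$. Section 6 shows that the problem is polynomial with two variables per equation, or with a fixed number of equations.

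We write $\ell_i(x)=\sum_j a_{ij}x_j$, and use three facts of linear algebra without further mention.

1. A linear form vanishes on $\ker A$ if and only if it is a linear combination of the $\ell_i$.
2. A quadratic form vanishes on $\ker A$ if and only if it is a linear combination of the forms $x_k\ell_i$.
3. If the linear forms $e_1,\dots,e_d$ are independent, so are the products $e_ie_j$ with $i\le j$.

## 2 The Selection Problem

The $w$-part of a reduction constraint has the same coefficients as the quadratic form $x_k\ell_i$. The vector $b$ therefore plays no role in the selection problem. For a set $U$ of terms, let $r(U)$ be the dimension of the span of their restrictions to $\ker A$, so that $r^*=r(U_0)$.

**2.1 Definition**
*A **row product** is a form $x_k\ell_i$. A **combined product** is a form $x_k\ell$, where $\ell$ is a linear combination of the $\ell_i$. In both cases $x_k$ is the **multiplier**. A form **lies in** $U$ if all its monomials belong to $U$. We put*

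$$\begin{aligned}\tau(U)&=|U|-\dim\operatorname{span}\{\text{row products lying in }U\},\\ \sigma(U)&=|U|-\dim\operatorname{span}\{\text{combined products lying in }U\},\end{aligned}$$

*and we let $\tau^*$ and $\sigma^*$ be the minima of these functions over all $U\supseteq U_0$.*

In [Lib02] a set $S$ of row products has cost $|U|-\operatorname{rank}S$, where $U$ consists of $U_0$ and the terms occurring in $S$. This cost is at least $\tau(U)$. Conversely, for any $U\supseteq U_0$, selecting all row products lying in $U$ costs at most $\tau(U)$. Thus the selection problem is feasible exactly when $\tau^*<|U_0|$, and its value is then $\tau^*$.

Both $\tau(U)$ and $\sigma(U)$ can be evaluated by Gaussian elimination. Exhaustive search needs at most $2^{n(n+1)/2}$ evaluations.

The next two lemmas supply lower and upper bounds.

**2.2 Lemma**
*Let $T\subseteq U$, and suppose that no combined product lying in $U$ contains a term of $T$. Then $\sigma(U)\ge|T|+r(U\setminus T)$.*

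*Proof.* The combined products lying in $U$ lie in $U\setminus T$ and vanish on $\ker A$. The space of all quadratic forms with these two properties has dimension $|U\setminus T|-r(U\setminus T)$. □

Taking $T=\emptyset$ gives

$$r^*\le\sigma^*\le\tau^*\le|U_0|.\tag{2}$$

The terms *reached* from a set $I$ are defined inductively. Every term of $I$ is reached, and if all terms of a row product but one have been reached, then so is the last one.

**2.3 Lemma**
*If every term of $U_0$ is reached from $I$, then $\tau^*\le|I|$.*

*Proof.* Let $U$ be the set of reached terms. Each of the $|U|-|I|$ row products used contains a term absent from the earlier ones. They are therefore independent, and $\tau(U)\le|I|$. □

The lower bound in (2) is attained once reduction constraints with different multipliers may be added together. The heuristic in [Lib02, section 11.3] already forms such combinations. We record the optimal version as a benchmark.

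**2.4 Proposition**
*For rational $b$, all but $r^*$ of the bilinear constraints of (1) can be replaced, in polynomial time, by linear combinations of reduction constraints. No variable is added and the feasible region is unchanged.*

*Proof.* Choose $I\subseteq U_0$ whose restrictions to $\ker A$ form a basis of the span of the restrictions of $U_0$. For each $\mu\in U_0\setminus I$, solve a linear system to obtain a polynomial identity

$$\mu-\sum_{\nu\in I}c_\nu\nu=\sum_{i,k}\lambda_{ik}x_k\ell_i.$$

The corresponding combination of reduction constraints is $w_\mu=\sum_{\nu\in I}c_\nu w_\nu+\sum_{i,k}\lambda_{ik}b_ix_k$. Given $Ax=b$ and the bilinear constraints for $I$, it is equivalent to $w_\mu=\mu(x)$. □

## 3 Linearity Missed by an Optimal Selection

### 3.1 Multiplying the Given Equations

We first show that the gap between $r^*$ and $\tau^*$ can have the largest possible order.

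**3.1 Proposition**
*For every $N\ge1$ there is an instance with $n=6N+2$, three variables per equation, $r^*=1$ and $\tau^*=|U_0|=N^2$.*

*Proof.* For $1\le i\le N$ take the equations

$$u_i+u_i'=x_0,\qquad u_i+u_i'=x_i,\qquad v_i+v_i'=y_0,\qquad v_i+v_i'=y_i.$$

They are independent. Let $U_0=\{x_iy_j\mid 1\le i,j\le N\}$. All these terms equal $x_0y_0$ on $\ker A$, so $r^*=1$.

For $U\supseteq U_0$, the number $\tau(U)$ is the dimension of the space of vectors in $\mathbb R^U$ orthogonal to all row products lying in $U$. It suffices to find a nonzero such vector supported on each of the $N^2$ disjoint blocks $\{x_i,u_i,u_i'\}\cdot\{y_j,v_j,v_j'\}$. Consider, in this order, the forms

$$(u_i-u_i')(v_j-v_j'),\qquad (u_i-u_i')y_j,\qquad x_i(v_j-v_j'),\qquad x_iy_j.$$

Take the first one that has a monomial in $U$, and restrict its coefficient vector to $U$.

The first form is orthogonal to every row product. A row product not orthogonal to the second or third form contains a monomial of the first. A row product not orthogonal to the fourth contains a monomial of the second or third. In every case, a row product not orthogonal to the chosen form does not lie in $U$, as required. □

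### 3.2 Multiplying Combinations of Equations

The example above disappears after Gaussian elimination on $A$. We now determine how much row operations can achieve in general.

**3.2 Theorem**
*For every instance one can find in polynomial time a set $U\supseteq U_0$ with*

$$\sigma(U)\le\min\{3(r^*)^2,\ 4(r^*n)^{2/3}\}\le4\sqrt n\,r^*.$$

*Proof.* Ranks and spans of variables are taken on $\ker A$. Let $N_k$ be the span of the variables $x_j$ with $x_kx_j\in U_0$. Fix $\theta>0$. Call $x_k$ *heavy* if $\dim N_k\ge\theta$, and *light* otherwise. Renumber the variables so that $x_1,\dots,x_d$ are heavy and form a basis of the span of all heavy variables.

We claim that

$$d\theta\le2r^*.\tag{3}$$

Extend $e_1=x_1,\dots,e_d=x_d$ to a basis $(e_l)$ of the linear forms on $\ker A$, and order the monomials in this basis lexicographically. For $i\le d$, the space $N_i$ has a basis with distinct leading variables $e_l$. Multiplying it by $e_i$ gives elements of the span of $U_0$ with leading monomials $e_ie_l$. We obtain at least $d\theta$ pairs $(i,l)$, and each monomial comes from at most two of them. Forms with distinct leading monomials are independent, so (3) follows.

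Let $U$ consist of $U_0$ and all terms with two heavy factors. Then $\sigma(U)$ is the dimension of the quotient of $\mathbb R^U$ by the combined products lying in $U$.

For a light variable $x_k$, every linear relation among the $x_j$ with $x_kx_j\in U_0$ gives a combined product lying in $U$. Hence the terms containing $x_k$ span at most $\dim N_k$ dimensions in the quotient. Likewise, the relations among heavy variables, multiplied by heavy variables, express every term with two heavy factors through the terms $x_ix_j$ with $i\le j\le d$. Therefore

$$\sigma(U)\le\sum_{x_k\text{ light}}\dim N_k+\tfrac12d(d+1).$$

For $\theta=1$ the sum vanishes, and (3) gives $\sigma(U)\le r^*(2r^*+1)\le3(r^*)^2$. This settles the case $r^*=0$. Otherwise put $a=(r^*n)^{1/3}\ge1$ and take $\theta=r^*/a$. The sum is at most $n\theta=a^2$, and $d\le2a$, so $\sigma(U)\le3a^2+a\le4a^2$. We keep the better of the two sets.

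The last inequality of the theorem follows from the first bound if $r^*\le\sqrt n$, and from the second otherwise. □

The matching example uses the classical fact that componentwise products of Reed–Solomon codes have small dimension (see [Ran15]). What has to be proved is that no selection benefits from this.

**3.3 Theorem**
*For all integers $s,\delta\ge1$ there is an instance with*

$$n=2s\delta^2,\qquad 1\le r^*\le s^2(2\delta-1),\qquad \sigma^*=|U_0|=s^2\delta^2.$$

*Proof.* Take $2s$ sequences of variables $x^1,\dots,x^s,y^1,\dots,y^s$, each indexed by $i=1,\dots,\delta^2$. The equations state that all $\delta$-th order differences of each sequence vanish. They are independent, and they say that each sequence lists the values of a polynomial in $i$ of degree less than $\delta$.

On $\ker A$, each sequence thus spans a $\delta$-dimensional space of linear forms, and any $\delta$ of its variables form a basis. These $2s$ spaces are independent. Put

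$$U_0=\{x_i^py_i^q\mid p,q\le s,\ i\le\delta^2\}.$$

For fixed $p,q$, the restriction of $x_i^py_i^q$ is a nonzero polynomial in $i$ of degree at most $2\delta-2$, with quadratic forms as coefficients. This proves the bounds on $r^*$.

Let $U\supseteq U_0$, and partition it into blocks according to the pair of sequences containing the two factors of a term. Each equation involves only one sequence. A combined product lying in $U$ is therefore a sum of combined products lying in single blocks, and $\sigma$ is additive over the blocks. Since $\sigma\ge0$, it is enough to prove $\sigma(U')\ge\delta^2$ for the block $U'$ of two sequences $x=x^p$ and $y=y^q$.

Call a variable *active* if it is the multiplier of a nonzero combined product lying in $U'$. Suppose that $\kappa$ of the $x_i$ and $\lambda$ of the $y_i$ are active. Let $T$ consist of the terms $x_iy_i$ with both factors inactive. Lemma 2.2 applies to $T\subseteq U'$, and $|T|\ge\delta^2-\kappa-\lambda$.

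A nonzero relation among the $y_j$ involves more than $\delta$ of them. So if $x_i$ is active, the span of $U'\setminus T$ on $\ker A$ contains $x_iy_j$ for every $j$. The symmetric statement holds for an active $y_j$.

If $\max\{\kappa,\lambda\}\ge\delta$, this gives $r(U'\setminus T)=\delta^2$. Otherwise it gives

$$r(U'\setminus T)\ge\kappa\delta+\lambda\delta-\kappa\lambda=\kappa(\delta-\lambda)+\lambda\delta\ge\kappa+\lambda.$$

In both cases lemma 2.2 yields $\sigma(U')\ge\delta^2$. □

**3.4 Corollary**
*Let $n\ge2$ and $1\le r\le n^2/2$ be integers. The largest value of $\sigma^*$ over instances with at most $n$ variables and $r^*\le r$ is $\Theta(\min\{r^2,(rn)^{2/3}\})$. The largest ratio $\sigma^*/r^*$ over instances with at most $n$ variables and $r^*>0$ is $\Theta(\sqrt n)$.*

*Proof.* Theorem 3.2 gives the upper bounds. For the lower bounds we apply theorem 3.3.

If $r^2\le2n$, take $s=1$ and $\delta=\max\{1,\lfloor r/2\rfloor\}$. This uses at most $n$ variables, has rank at most $r$, and gives $\sigma^*\ge r^2/9$. Otherwise take

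$$s=\lfloor(r^2/(2n))^{1/3}\rfloor,\qquad\delta=\lfloor(n^2/(2r))^{1/3}\rfloor.$$

Both are positive. Moreover $2s\delta^2\le n$, $2s^2\delta\le r$ and $s^2\delta^2\ge\frac1{16}(rn/4)^{2/3}$.

For the ratio, take $s=1$ and $\delta=\lfloor\sqrt{n/2}\rfloor$, so that $\sigma^*/r^*>\delta/2$. □

## 4 Switches

We now turn to the cost of finding a selection. Our systems will be built one variable at a time. Each variable is either *free*, or is defined by one equation as a copy of an earlier variable, or as the sum or difference of two distinct earlier variables. We call such an instance *ternary*.

The matrix of a ternary instance has entries in $\{0,\pm1\}$, with at most three nonzero entries per row. Listing the defined variables first, in reverse order, makes it upper triangular with nonzero diagonal, as assumed in [Lib02]. The free variables are coordinates on $\ker A$.

Hardness will come from a term that can be eliminated in two different ways, but only once.

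**4.1 Definition**
*A **left unit** consists of variables $p_1,p_2,q_1,q_2,g$, and a **right unit** of variables $u_1,u_2,v_1,v_2,h$, with the equations*

$$g=p_1+q_1,\quad q_2=g-p_2,\qquad\qquad h=u_1+v_1,\quad v_2=h-u_2.$$

*The variables $p_2,q_2,u_2,v_2$ occur in no other equation, and distinct units share no variables. A **switch** is a pair of a left and a right unit such that the eight terms $p_iv_j$, $q_iu_j$ $(i,j\le2)$ belong to $U_0$, while $p_1h$ and $q_1h$ do not. Its **target** is $p_2v_2$, its **frame** consists of the other seven terms, and its **ports** are $p_1h$ and $q_1h$.*

**4.2 Lemma**
*Every switch has the following properties.*

1. *The target is reached from the frame and either port.*
2. *On $\ker A$, the frame and the two ports have the same span as the nine terms $\{p_1,p_2,q_1\}\cdot\{u_1,u_2,v_1\}$.*
3. *A combined product containing the target also contains $p_2u_2$ or $q_2v_2$. On $\ker A$, and modulo the span of the frame, these terms equal $p_1h$ and $q_1h$ respectively.*

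*Proof.* From the frame and $p_1h$ we reach, in order,

$$p_1u_1,\ p_1u_2,\ gu_1,\ gu_2,\ p_2u_1,\ p_2u_2,\ p_2h,\ p_2v_2.$$

From the frame and $q_1h$ we reach, in order,

$$q_1v_1,\ q_1v_2,\ gv_1,\ gv_2,\ q_2v_1,\ q_2h,\ q_2v_2,\ p_2v_2.$$

This proves part 1. Each of the nine terms of part 2 is in the frame or in one of these lists. Conversely, the nine terms span all products of a variable of the left unit and a variable of the right unit. This proves part 2.

A combined product containing $p_2v_2$ has multiplier $p_2$ or $v_2$. The columns of $A$ belonging to $u_2$ and $v_2$ are equal, so in the first case it contains $p_2u_2$. The columns of $p_2$ and $q_2$ are equal, so in the second case it contains $q_2v_2$. Finally, on $\ker A$,

$$\begin{aligned}p_2u_2&=p_1h-p_1v_2+q_1u_2-q_2u_2,\\ q_2v_2&=q_1h-q_1u_1+q_2u_1-q_2u_2+p_1v_1-p_2v_1.\end{aligned}$$

This proves part 3. □

Consider an instance with several switches, and let $U_1$ be $U_0$ without the targets. A set $\Sigma$ of ports is *admissible* if it contains at most one port of each switch. Its *defect* is

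$$D(\Sigma)=|U_1|+|\Sigma|-r(U_1\cup\Sigma),$$

the dimension of the space of linear relations among the terms of $U_1\cup\Sigma$ on $\ker A$.

**4.3 Lemma**
*We have $\sigma^*\ge|U_0|-\max_\Sigma D(\Sigma)$, where $\Sigma$ ranges over the admissible sets.*

*Proof.* Let $U\supseteq U_0$, and let $T$ be the set of targets occurring in no combined product lying in $U$. For each switch whose target is not in $T$, part 3 of lemma 4.2 provides a term $p_2u_2$ or $q_2v_2$ in $U$. This term is not a target, so a port of the switch belongs to the span of $U\setminus T$ on $\ker A$.

Choose one such port for each of these switches. We obtain an admissible set $\Sigma$ with $|T|+|\Sigma|+|U_1|=|U_0|$. By lemma 2.2,

$$\sigma(U)\ge|T|+r(U_1\cup\Sigma)=|U_0|-D(\Sigma).\qquad\square$$

Notice that the lemma accounts for every choice of $U$, including terms that play no part in our constructions.

## 5 Complexity of the Selection Problem

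### 5.1 Saving a Single Term

Let $\alpha(G)$ be the largest size of an independent set of a graph $G$.

**5.1 Proposition**
*Given a graph $G$ with vertices $1,\dots,N$ and edge set $E$, and an integer $1\le\kappa\le N$, one can construct in polynomial time a ternary instance with $|U_0|=8|E|+N$ and*

$$\sigma^*=\tau^*=|U_0|-\max\{0,\alpha(G)-\kappa\}.$$

*Proof.* Take one right unit, with $u_1,u_2,v_1$ free. For every edge $e=\{i,j\}$, $i<j$, take a left unit with $p_1,p_2,q_1$ free, and write $x_{e,i}=p_1$ and $x_{e,j}=q_1$. Each left unit forms a switch with the right unit.

Add free variables $y_1,\dots,y_\kappa$, and for each vertex $i$ a new variable

$$s_i=\sum_{e\ni i}x_{e,i}+\sum_{l=1}^{\kappa}i^{\,l-1}y_l.\tag{4}$$

We compute $s_i$ from the variables on the right by its own chain of copies and additions. A copy followed by an addition doubles a variable, so the chain can be taken of polynomial length. Let $U_0$ consist of the eight terms of each switch and the terms $s_ih$.

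For the upper bound, let $J$ be an independent set. Remove from $U_0$ the terms $s_ih$ with $i\in J$, and the targets of the edges meeting $J$. Add the $\kappa$ terms $y_lh$, and the ports $x_{e,i}h$ with $i\in J$. Each edge has at most one end in $J$, so we have added as many ports as we have removed targets. The resulting set has $|U_0|-|J|+\kappa$ elements.

From this set we reach the removed terms $s_ih$, by multiplying the chains for (4) by $h$. We reach the removed targets by lemma 4.2. Lemma 2.3 and the inequality $\tau^*\le|U_0|$ give the upper bound.

For the lower bound, let $\Sigma$ be admissible, and let $J$ be the set of vertices $i$ all of whose ports $x_{e,i}h$ belong to $\Sigma$. Then $J$ is independent. By part 2 of lemma 4.2, the frames, the ports and the terms $y_lh$ together are linearly independent on $\ker A$. A relation among the terms of $U_1\cup\Sigma$ is therefore determined by its coefficients $\lambda_i$ on the terms $s_ih$.

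Expand such a relation by means of (4). The coefficient of a port outside $\Sigma$ shows that $\lambda_i=0$ for $i\notin J$. The coefficients of the terms $y_lh$ give

$$\sum_{i\in J}\lambda_i\,i^{\,l-1}=0\qquad(l=1,\dots,\kappa).$$

This Vandermonde system has a solution space of dimension $\max\{0,|J|-\kappa\}$. Hence $D(\Sigma)\le\max\{0,\alpha(G)-\kappa\}$, and lemma 4.3 completes the proof. □

We use the following consequence of [PY91, ALM+98]. There are constants $\Delta$ and $\varepsilon>0$ such that, given an $N$-vertex graph of maximum degree at most $\Delta$ and an integer $\kappa$, it is NP-hard to distinguish $\alpha(G)\le\kappa$ from $\alpha(G)\ge\kappa+\varepsilon N$.

**5.2 Theorem**
*There is a constant $\gamma>0$ such that it is NP-hard to distinguish ternary instances with $\sigma^*=\tau^*=|U_0|$ from those with $\sigma^*=\tau^*\le(1-\gamma)|U_0|$. Deciding whether $\tau^*<|U_0|$ is NP-complete, and so is deciding whether $\sigma^*<|U_0|$.*

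*Proof.* Apply proposition 5.1. Since $|U_0|\le(4\Delta+1)N$, we may take $\gamma=\varepsilon/(4\Delta+1)$. Both decision problems are in NP, with the set $U$ as a certificate. □

Thus, unless P = NP, no polynomial procedure always finds a feasible selection, even when a constant fraction of the terms is known to be removable.

### 5.2 Comparison with Exhaustive Search

The preceding construction spends several variables on each switch. However, $P$ left units and $P$ right units can form $P^2$ switches, and we shall connect all of them using only $O(P\log P)$ further variables.

We borrow two ideas. The first is the encoding of satisfiability by paths avoiding forbidden pairs [GMO76]. The second is the use of a routing network to give an arbitrary instance a regular layout, as in [PS94]. The routing result we need is the theorem of Beneš [Ben65]; see also [Lei92]:

*Every permutation of $\{0,1\}^L$ is a composition of $2L-1$ permutations $\pi_t$, where each $\pi_t$ leaves unchanged all coordinates except one, which depends only on $t$. Such a factorization can be found in time polynomial in $2^L$.*

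**5.3 Theorem**
*Under ETH, no algorithm decides whether $\tau^*<|U_0|$ for ternary instances in time $2^{o(n^2/\log^2n)}$. The same holds for $\sigma^*<|U_0|$.*

*Proof.* By [IPZ01], ETH excludes a $2^{o(M)}$ algorithm for 3-SAT with $M$ clauses. We may assume that $M\ge3$, that each clause has three occurrences of literals (repetitions allowed), and that each variable occurs a bounded number of times. The last property is obtained by replacing each variable by copies joined in a cycle of implications, which increases $M$ by a constant factor.

*Step 1: a graph with paired edges.* Two occurrences are in *conflict* if they belong to the same clause or are complementary. There are $O(M)$ conflicts.

Construct a graph $\Gamma$, starting from nodes $o_0,\dots,o_{M-1}$ and writing $o_M=o_0$. For each occurrence in clause $j$, join $o_{j-1}$ to $o_j$ by a new path with one edge for each conflict involving that occurrence. Call the two edges belonging to the same conflict *twins*.

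A cycle of $\Gamma$ consists either of two paths of the same clause, in which case it contains twins, or of one path for each clause. Hence $\Gamma$ has a cycle without twins if and only if the formula is satisfiable. Every such cycle passes through $o_0$.

*Step 2: the switches.* Let $P$ be the least power of two such that $P^2$ is at least the number of conflicts. Take $P$ right units, with $u_1,u_2,v_1$ free. Take $P$ left units, each with $p_2$ free and with four further free variables $\zeta_1,\dots,\zeta_4$ defining

$$p_1=\zeta_1-\zeta_2,\qquad q_1=\zeta_3-\zeta_4.\tag{5}$$

Rename the $4P$ variables $\zeta$ as $\xi_i^0$ $(i\in I)$, and the $P$ variables $h$ as $\eta_j^0$ $(j\in J)$. The terms $\xi_i^0\eta_j^0$ are called *terminals*, and we identify them with the elements of $I\times J$.

Give each conflict its own pair of units, which will be a switch. Assign the port $p_1h$ to one of its two edges, and the terminals $\zeta_1h,\zeta_2h$ to the two ends of that edge. Assign $q_1h$ and $\zeta_3h,\zeta_4h$ to the twin edge in the same way. Each node of $\Gamma$ now owns one terminal for each incident edge, and no terminal has two owners.

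*Step 3: connecting the terminals of each node.* Order the terminals of each node linearly, and extend the successor map to a permutation $\pi$ of $I\times J$. Writing both indices in binary identifies $I\times J$ with $\{0,1\}^L$, where $L=\log_2(4P^2)$. By the theorem of Beneš, $\pi=\pi_K\circ\dots\circ\pi_1$ with $K=2L-1\ge3$.

Add free variables $\xi_i^t,\eta_j^t$ for $0<t<K$, and write $\xi_i^K=\xi_i^0$ and $\eta_j^K=\eta_j^0$. A *grid term* is the product of a variable $\xi$ and a variable $\eta$.

For a terminal $(i_0,j_0)$ that has a successor, put $(i_t,j_t)=\pi_t(i_{t-1},j_{t-1})$. Its *route* is the path on grid terms made of the segments

$$\xi_{i_{t-1}}^{t-1}\eta_{j_{t-1}}^{t-1}\ \longrightarrow\ \xi_{i_t}^{t}\eta_{j_{t-1}}^{t-1}\ \longrightarrow\ \xi_{i_t}^{t}\eta_{j_t}^{t}\qquad(t=1,\dots,K).$$

It ends at the successor.

The superscripts of an inner vertex of a route determine its position along the route, and show that it is not a terminal. For fixed $t$, the pair $(i_t,j_{t-1})$ equals $(i_t,j_t)$ for all routes, or equals $(i_{t-1},j_{t-1})$ for all routes. Since the $\pi_t$ are permutations, all inner vertices of all routes are distinct. The union $W$ of the routes therefore consists of disjoint paths, one for each node of $\Gamma$, containing exactly the terminals of that node.

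The two ends of an edge of $W$ have a common factor. Their difference is this factor times $\xi_{i'}^t-\xi_i^{t-1}$ or $\eta_{j'}^t-\eta_j^{t-1}$. Define one new variable for each such difference of variables that occurs, shared by all routes using it. On $\ker A$, the difference of the ends of each edge is then a single term, which we call its *wire*. Distinct edges have distinct wires.

Let $U_0$ consist of the eight terms of each switch, all wires, and one terminal of $o_0$, called the *root*. The instance is ternary. For given $t$ and $i$ there are at most two values of $i'$, and similarly for $j'$. Hence

$$n=O(PK)=O(\sqrt M\log M).\tag{6}$$

*Step 4: satisfiable formulas.* Take a cycle of $\Gamma$ without twins, of length $\lambda$. Its edges belong to $\lambda$ different switches. Remove their targets from $U_0$, and add one terminal for each of the $\lambda-1$ nodes of the cycle other than $o_0$.

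From a wire and one end of its edge we reach the other end, by multiplying the equation defining the difference variable by the common factor. We thus reach all terminals of all nodes of the cycle. Multiplying (5) by $h$, we reach the ports of its edges. By lemma 4.2 we then reach the removed targets. Lemma 2.3 gives $\sigma^*\le\tau^*\le|U_0|-1$.

*Step 5: unsatisfiable formulas.* We first check that the frames and the grid terms together are independent on $\ker A$. Group the free variables by unit, and let each $\xi_i^t$ and $\eta_j^t$ with $0<t<K$ form a group of its own. Every term in question is bilinear in one pair of groups, so the pairs can be treated separately.

For a switch, the seven frame terms and the four terminals span the nine terms of lemma 4.2, as well as $\zeta_2h$ and $\zeta_4h$. These eleven terms are independent, because $p_1,p_2,q_1,\zeta_2,\zeta_4,u_1,u_2,v_1$ are independent. For any other pair of groups, the terms are distinct free variables multiplied by a single nonzero form. This proves the claim.

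Now let $\Sigma$ be admissible. Each port in $\Sigma$ is a difference of two terminals, so we may regard it as an edge added to $W$. Contracting the paths of $W$ turns the resulting graph into a subgraph of $\Gamma$ without twins, which is a forest. The graph before contraction is therefore a forest too.

It follows that the wires and the ports in $\Sigma$ are independent. They all have coefficient sum zero when written in the grid terms, so the family remains independent after adding the root. By the claim, we may add the frames as well. Thus $D(\Sigma)=0$, and lemma 4.3 gives $\sigma^*=\tau^*=|U_0|$.

The construction takes polynomial time. By (6), an algorithm as in the statement would decide 3-SAT in time $2^{o(M)}$. □

## 6 Tractable Cases

The hardness results use three variables per equation and an unbounded number of equations. Neither feature can be dropped unless P = NP.

**6.1 Proposition**
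*If every equation has at most two variables, then $\tau^*=r^*$, and an optimal selection can be found in polynomial time.*

*Proof.* Join two variables when they share an equation. On $\ker A$, the variables of a connected component are nonzero multiples of one another. Let $U$ consist of all terms whose factors belong to the same pair of components as those of some term of $U_0$. Then $r(U)=r^*$.

Every row product either lies in $U$ or has no term in $U$. Hence the row products lying in $U$ span all forms that lie in $U$ and vanish on $\ker A$. This gives $\tau(U)=r(U)$. □

**6.2 Proposition**
*The selection problem can be solved by at most $(mn)^{m(m-1)/2}$ minimum cut computations, with polynomial additional work for each.*

*Proof.* The $mn$ row products span the quadratic forms vanishing on $\ker A$, a space of dimension

$$\tfrac12n(n+1)-\tfrac12(n-m)(n-m+1)=mn-\tfrac12m(m-1).$$

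We can therefore enumerate all bases consisting of row products by choosing the $\frac12m(m-1)$ omitted ones.

Discarding dependent row products does not increase the cost of a selection, so some optimal selection is contained in one of these bases. A subset $S$ of a fixed basis costs $|U_0|-|S|$ plus the number of terms outside $U_0$ that occur in $S$. Minimizing this is a selection problem with shared fixed costs, which reduces to one minimum cut [Rhy70]. □

## 7 Conclusion

We have shown that feasibility of the selection problem of [Lib02] is NP-complete. Under ETH, exhaustive search is optimal up to a factor $O(\log^2n)$ in the exponent. Moreover, an optimal selection can leave $\Theta(n^2)$ times as many terms as the reformulation of proposition 2.4. Arbitrary row operations on $A$ lower this worst-case factor to $\Theta(\sqrt n)$, and do not remove the hardness.

Both obstacles disappear when reduction constraints with different multipliers may be added together, so that the new terms cancel. If the aim is to minimize the number of bilinear terms, proposition 2.4 is therefore preferable to any selection procedure.

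### 7.1 Future Work

1. Theorem 3.2 approximates $\sigma^*$ within a factor $4\sqrt n$, whereas theorem 5.2 excludes only some constant factor larger than one. The true approximability of $\sigma^*$ and of $\tau^*$ remains open.
2. We do not know whether the factor $\log^2n$ in theorem 5.3 can be removed.
3. Our results count terms, and do not compare convex relaxations. Additional terms bring additional McCormick inequalities, and the trade-off between the two criteria deserves a separate study.
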